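\documentclass{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\ystar}{y^\star}

\begin{document}
\title{The Strength of Weak Online Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online boosting algorithm makes $N$ calls per round to a weak learner with regret $R$ for a base class, and competes with the convex hull of that class. For smooth losses the known regret bound is $O(T/N+R(T))$. We show that each term can be improved for every class of $\pm1$-valued functions that has a no-regret learner. Our main result determines the optimal limiting average regret exactly, for every such class and every $N$. It is $O(\min\{1/N,\,v^*/N^2\})$, where $v^*$ is the dual VC dimension, and this bound is tight. When the weak learner samples from the base class, a simple and efficient algorithm attains the rate $v^*/N^2$. We also show that for squared loss, any sublinear $R$ can be boosted to the minimax rate of batch regression over the convex hull, up to logarithmic factors. This rate is always polynomially smaller than $\sqrt T$. The number of calls used is polynomial in $T$, with an exponent that necessarily depends on the weak learner.
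\end{abstract}

\section{Introduction}

Boosting \cite{Schapire90,Friedman01} builds an accurate predictor out of repeated calls to a learner for a simple base class. Its two costs are the number of calls and the amount of data.

Beygelzimer, Hazan, Kale and Luo \cite{BHKL15} gave the first guarantees for boosting in online regression. Their weak learner has regret $R(T)$ for linear losses over a class $\F$. With $N$ calls per round they obtain regret $O(T/N+R(T))$ for smooth losses over the convex hull $\CH(\F)$. They prove a lower bound of $\Omega(T/N)$, and observe that the term $R(T)$ cannot be improved without further assumptions.

These arguments leave open how well a \emph{given} base class can be boosted. The class in the lower bound grows with $N$, and the observation about $R(T)$ concerns linear losses and a weak learner that is already optimal. We study this question for base functions with two values, such as stumps, decision trees and halfspaces. Regression trees with bounded leaves are covered too, since they are convex combinations of two-valued trees.

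Our main result is that $N$ calls to an arbitrary weak online learner are worth exactly $N$ adaptive evaluations of base functions chosen in hindsight. It follows that the average regret for every fixed class decays as $1/N^2$. The known rate $1/N$ is the right one only while $N$ is below the dual VC dimension. For weak learners that sample from the base class, such as Hedge, we attain the faster rate with one copy of the learner and $O(N)$ table operations per round.

We then show that the regret itself can be boosted. Starting from any no-regret learner, we obtain squared-loss regret on arbitrary sequences that matches, up to $O(\log^2T)$, what the best batch method achieves on i.i.d.\ data. For VC dimension $v$ this is $\tilde O(T^{v/(2v+1)})$, although the weak learner's own regret is at least of order $\sqrt T$.

The two improvements come from different algorithms, and both have a price. The first needs a long horizon and the second needs many calls. We prove that neither requirement can be removed.

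\subsection{Related Work}

Guarantees for online boosting are known for classification \cite{CLL12,BKL15,BCHM20}, regression \cite{BHKL15} and online convex optimization \cite{HS21}. In these works the weak learner's regret or excess loss is passed on to the final bound. The term $T/N$ in \cite{BHKL15} is due to randomization: that paper shows that one copy of a deterministic weak learner suffices. Noarov and Roth \cite{NR26} also use a single learner, for probabilistic forecasting. However, a no-regret learner whose predictions are $\pm1$ must randomize.

The closest precedent for our first result is that of Alon, Gonen, Hazan and Moran \cite{AGHM23}. For batch classification with edge $\gamma$, they use bounded VC dimension and nonlinear aggregation to reduce the number of calls from order $1/\gamma^2$ to $\tilde O(1/\gamma)$. We take from them the idea of predicting from the cell of an arrangement of base functions. Online regression raises two further difficulties. With arbitrary labels, a predictor that is merely within $1/N$ of the comparator can lose order $1/N$ per round, so we need an unbiased one. Also, an online weak learner need not reveal any base function. The dual VC dimension has been used to sparsify online majority votes by Hanneke, Livni and Moran \cite{HLM21}.

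Rakhlin and Sridharan \cite{RS14} bound the regret of online regression over a known class in terms of sequential entropy. Our second result needs only ordinary entropy, and no knowledge of the class. Class-dependent sample bounds for batch classification boosting appear in \cite{CLZ26}. Lower bounds for online learning with offline oracles appear in \cite{HK16,AHR26}; in ours the oracle is itself an online learner.

We use several existing tools: the experts of Ben-David, P\'al and Shalev-Shwartz \cite{BPS09}, the one-inclusion predictor \cite{HLW94}, the table of stored values from SAGA \cite{SAGA}, Beck's partial coloring argument \cite{Beck81}, and the local entropy form of Fano's method \cite{YB99}. Sparse approximation has been bounded by the entropy of the convex hull before, by other means \cite{LS23}. Standard facts about Hedge and exponential weights are in \cite{CBL06}.

\section{Setup}

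An adversary fixes a sequence of examples $x_t\in\X$ and losses $\ell_t\in\C$, for $t=1,\dots,T$. In round $t$ the booster receives $x_t$, predicts $y_t\in[-3,3]$, and then sees $\ell_t$. The horizon $T\ge3$ is known. The booster's regret $R'(T)$ is the supremum over sequences of
\[
\E\sum_{t=1}^T\ell_t(y_t)-\inf_{f\in\CH(\F)}\sum_{t=1}^T\ell_t(f(x_t)).
\]

\paragraph{Weak learners.}
The base class $\F$ consists of functions $\X\to\{-1,1\}$. As in \cite{BHKL15}, we take it to be closed under negation. A copy of the weak learner $\A$ accepts two kinds of calls. An \emph{update} $(x,g)$, with $g\in[-1,1]$, passes it the example $x$ and the loss $y\mapsto gy$. A \emph{query} on $x$ returns a prediction in $[-1,1]$ and leaves the copy unchanged. The answer may depend on $x$, the list $\sigma$ of updates so far, a random seed private to the copy, and fresh coins. Write $\bar\A(\sigma,x)$ for its expectation. We require that for every list $\sigma=((x_i,g_i))_{i\le n}$ and every $h\in\F$,
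\begin{equation}\label{eq:weak}
\sum_{i=1}^n g_i\big(\bar\A(\sigma_{<i},x_i)-h(x_i)\big)\le R(n),
\end{equation}
where $R$ is non-decreasing and $R(n)=o(n)$. Throughout, $d$ is a known integer with $R(d)<d/2$.

We call $\A$ a \emph{sampling learner} if each list $\sigma$ determines a distribution over $\F$, and $\A$ predicts with a fresh draw from it. The booster may then keep a drawn function. Each draw and each evaluation counts as a call.

\paragraph{Boosters.}
A booster may keep any number of copies of $\A$, and makes at most $N$ calls in total per round. It does not know $\F$ and cannot inspect examples. It can only hand the current example, or an earlier one, to a call. A prediction together with its update, which is one call in \cite{BHKL15}, is two calls here.

\paragraph{Dimensions.}
Let $v$ be the VC dimension of $\F$. Its dual VC dimension $v^*$ is the largest $k$ for which some $h_1,\dots,h_k\in\F$ take all $2^k$ sign patterns on $\X$. We assume $v^*\ge1$. Both are finite whenever a weak learner exists. Indeed, random signs on $d$ shattered points would force regret $d$, so $v<d$, and $v^*<2^{v+1}$ by \cite{Assouad83}. By the Sauer--Shelah lemma, any $n$ functions in $\F$ take at most $(n+1)^{v^*}$ sign patterns.

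\paragraph{Loss function classes.}
All losses are $L$-Lipschitz on $[-3,3]$. We call them $\beta$-smooth if they are also convex with a $\beta$-Lipschitz derivative there. \emph{Squared loss} means $\frac12(y-\ystar)^2$ with $\ystar\in[-1,1]$, so that $L=4$ and $\beta=1$.

\section{Online Boosting Algorithms}

A \emph{tree over $\F$} is a binary decision tree whose internal nodes evaluate functions in $\F$ and whose leaves hold values in $[-3,3]$. Let $\mathcal T_N$ be the set of such trees of depth at most $N$, and define
\[
\Gamma_N:=\sup_P\Big[\inf_{g\in\mathcal T_N}\E_P\,\ell(g(x))-\inf_{f\in\CH(\F)}\E_P\,\ell(f(x))\Big],
\]
where $P$ ranges over finitely supported distributions on $\X\times\C$. This is a batch approximation error, and it does not involve the weak learner. We will show that it is the optimal average regret.

Our main algorithm first makes copies of $\A$ imitate individual base functions. It obtains training labels for them from the following \emph{labelers}, which process examples $z_1,\dots,z_m$ in order, where $2\le m\le T$. Let $r=\lceil32\ln T\rceil$. There is one labeler for each $I\subseteq[m]$ with $|I|<d$, so at most $m^d$ in all. Labeler $I$ keeps a list $\sigma$ of updates, initially empty, and handles $z_i$ as follows.
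\begin{enumerate}
\item It passes $\sigma$ to $r$ fresh copies of $\A$, queries them on $z_i$, and lets $b\in\{-1,1\}$ be the sign of the average answer. Labelers whose sets agree on $[i-1]$ share this computation.
\item If $i\notin I$, it outputs $b$. If $i\in I$, it outputs $-b$ and appends $(z_i,b)$ to $\sigma$.
\end{enumerate}
Each labeler makes at most $rd$ calls per example.

\begin{algorithm}[h]
\caption{Online boosting with an arbitrary weak learner}\label{alg:general}
\begin{algorithmic}[1]
\REQUIRE Budget $N$, tree size $s$.
\STATE Split the rounds into $m=\lfloor T^{1/(d+2)}\rfloor$ blocks of length $\lceil T/m\rceil$.
\STATE Create a copy $\A^I$ for each labeler $I$.
\STATE Let $\G$ be the set of trees of depth at most $N$, with at most $s$ internal nodes, each testing the sign of some $\A^I$, and with leaf values in $[-3,3]\cap\frac1T\mathbb Z$. Start Hedge on $\G$.
\FOR{$i=1$ {\bfseries to} $m$}
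\STATE Draw a tree from Hedge and predict with it during block $i$, querying each copy at most once per round.
\STATE Draw independent uniform rounds $\kappa_i$ and $\tau_i$ of the block.
\STATE Query every $\A^I$ on $x_{\kappa_i}$. Pass the resulting loss of each tree under $\ell_{\kappa_i}$ to Hedge.
\STATE Give $z_i=x_{\tau_i}$ to the labelers. Update each $\A^I$ with $(z_i,-a)$, where $a$ is the output of labeler $I$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The calls in steps 7 and 8 are made one per round at the start of the next block, and the algorithm predicts $0$ during those rounds. If they do not fit in a block, or if $m<2$, it always predicts $0$. Its lower order term is governed by
\[
\epsilon_T:=\frac{sR(m)}m+\sqrt{\frac{s\ln T}m}+\frac{d\ln T}m .
\]
For fixed $s$ this tends to $0$. If $R(n)=O(\sqrt n)$, it is $\tilde O(sT^{-1/(2d+4)})$.

\begin{theorem}\label{thm:exact}
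Let $\F$ be any base class that has a weak learner, and let $N\ge1$. With any weak learner, Algorithm~\ref{alg:general} with $s=2^N$ satisfies
\[
R'(T)\le\Gamma_NT+O(LT\epsilon_T).
\]
Conversely, for every $\delta>0$ there is a weak learner for $\F$ with which every booster has $R'(T)\ge(\Gamma_N-\delta)T$ for all $T$.
\end{theorem}

The next theorem determines how large $\Gamma_N$ can be.

\begin{theorem}\label{thm:rate}
For $\beta$-smooth losses, $\Gamma_N\le\beta\min\{1/(2N),\,9v^*/N^2\}$. Moreover, Algorithm~\ref{alg:general} with $s=N(N+1)^{v^*}$ satisfies
\[
R'(T)\le\frac{9\beta v^*}{N^2}T+O(LT\epsilon_T).
\]
For every $k\ge1$ there is a class with $v^*=k$ that has a weak learner and satisfies $\Gamma_N\ge\min\{k,N\}/(324N^2)$ for squared loss and all $N$.
\end{theorem}

Taking $k=N$ recovers the $\Omega(T/N)$ bound of \cite{BHKL15}.

Algorithm~\ref{alg:general} makes few calls, but running Hedge over $\G$ is expensive. For sampling learners, Algorithm~\ref{alg:fast} avoids this search. It estimates the average of $n^2$ base functions while evaluating only $n$ of them. Another $n$ functions assign the example to a cell, and the values last seen in that cell reduce the variance. With row sums maintained, a round takes $O(N)$ table operations.

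\begin{algorithm}[h]
\caption{Online gradient boosting with a sampling learner}\label{alg:fast}
\begin{algorithmic}[1]
\STATE Let $n=\lfloor(N-1)/4\rfloor$ and $B=n^2(n+1)^{v^*}$. Create one copy of $\A$.
\FOR{each block of $B$ rounds}
\STATE Let $p_1,\dots,p_n,h_1,\dots,h_{n^2}$ be independent draws from $\A$, each made when first needed.
\STATE Start a table $c(\cdot,\cdot)$ with default entry $0$.
\FOR{each round $t$ of the block}
\STATE Let $a=(p_1(x_t),\dots,p_n(x_t))$. Draw a uniform $n$-element set $J_t\subseteq[n^2]$.
\STATE Predict $y_t=\frac1{n^2}\sum_{j=1}^{n^2}c(a,j)+\frac1n\sum_{j\in J_t}\big(h_j(x_t)-c(a,j)\big)$.
\STATE Set $c(a,j)=h_j(x_t)$ for each $j\in J_t$.
\ENDFOR
\STATE Update $\A$ with $(x_\tau,\ell_\tau'(y_\tau)/L)$ for a uniform round $\tau$ of the block.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $N\ge5$ and $T\ge B$. For a sampling learner and $\beta$-smooth losses, Algorithm~\ref{alg:fast} makes at most $N$ calls per round and satisfies
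\[
R'(T)\le\frac{11\beta v^*}{n^2}T+LB\,R(\lceil T/B\rceil).
\]
\end{theorem}

\paragraph{Boosting the regret.}
We now allow more calls and turn to the term $R(T)$. Let $\rho_T$ be the minimax risk of batch regression over $\CH(\F)$:
\[
\rho_T:=\inf_{\hat f}\ \sup_{\mu,\ f\in\CH(\F)}\E\|\hat f-f\|^2_{L_2(\mu)}.
\]
Here $\mu$ is finitely supported, and the estimator $\hat f$ sees $T$ independent examples $x\sim\mu$ with $\pm1$ labels of mean $f(x)$. It may depend on $\F$ and use unlimited computation. By online-to-batch conversion, every online algorithm has squared-loss regret at least $T\rho_T/2$.

\begin{theorem}\label{thm:regret}
There is a booster making $O(dT^d\ln T)$ calls per round that, for every base class and weak learner, has squared-loss regret
\[
R'(T)=O\big(d\,(1+T\rho_T)\ln^2T\big).
\]
It also satisfies $R'(T)\le C_v\,d\,T^{v/(2v+1)}\ln^2T$, where $C_v$ depends only on $v$.
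\end{theorem}

The weak learner enters this bound only through $d$. In the number of calls, however, no fixed exponent works for all weak learners.

\begin{theorem}\label{thm:calls}
Let $\alpha\in[\frac12,1)$, $\delta\in(0,\alpha)$ and $c>0$. There is a class of four functions and a deterministic weak learner with $R(n)=O(n^\alpha\ln^{3/2}(2n))$ such that, for all large $T$, every booster with $N\le T^c$ has squared-loss regret at least $T^{\alpha-\delta}/5$.
\end{theorem}

\subsection{The dual VC dimension of several basic classes}

On a finite domain, Hedge is a sampling learner for each class below. The bounds do not depend on the size of the domain.
\begin{enumerate}
\item Stumps on $q$ real features have $v^*\le q$, since two thresholds on one feature take only three sign patterns.
\item Stumps on any number of binary features, with at most $q$ nonzero features per example, have $v^*\le q$.
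\item Axis-parallel trees with $k$ splits on $q$ features have $v^*=O(q\log(2qk))$, since $n$ such trees take at most $(nk+1)^q$ sign patterns.
\end{enumerate}

\section{Analysis}

We use the one-inclusion theorem of Haussler, Littlestone and Warmuth with the roles of examples and functions exchanged. Each application involves only finitely many examples.

\begin{lemma}[\cite{HLW94}]\label{lem:hlw}
Let $\X$ be finite. For each $n$ there is a rule $\pi_p(a,h)\in\{-1,1\}$, defined for $p\in\F^n$, $a\in\{-1,1\}^n$ and $h\in\F$, with the following property. If $p_1,\dots,p_n,h$ are drawn independently from any one distribution on $\F$, then for every $x\in\X$,
\[
\Pr\big[\pi_p(p(x),h)\ne h(x)\big]\le\frac{v^*}{n+1},\qquad\text{where }p(x)=(p_1(x),\dots,p_n(x)).
\]
\end{lemma}

The rule $\pi$ appears only in the analysis. We begin with Algorithm~\ref{alg:fast}, which shows most directly where the rate $1/N^2$ comes from.

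\subsection{Boosting a sampling learner}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
A round uses at most $2n$ draws, $2n$ evaluations and one update, and $|y_t|\le3$. Let $\mu_t$ be the mean of $h(x_t)$ under the current distribution of $\A$, and let $\bar h=n^{-2}\sum_jh_j$. Averaging $y_t$ over $J_t$ gives $\bar h(x_t)$. Hence, given the earlier blocks, $y_t$ has mean $\mu_t$. For $f\in\CH(\F)$, convexity and smoothness give
\begin{align}
\E[\ell_t(y_t)-\ell_t(f(x_t))]
&\le\E[\ell_t'(y_t)(\mu_t-f(x_t))]+\E[(\ell'_t(y_t)-\ell_t'(\mu_t))(y_t-\mu_t)]\notag\\
&\le\E[\ell_t'(y_t)(\mu_t-f(x_t))]+\beta\,\E(y_t-\mu_t)^2.\label{eq:split}
\end{align}
To sum the first term, complete the last block with zero losses. The expected sum over a block is $B$ times the expected term at $\tau$. Inequality (\ref{eq:weak}) holds for every list of updates, and extends to $f$ by linearity. So the first terms sum to at most $LB\,R(\lceil T/B\rceil)$.

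For the second term, let $e_{tj}=h_j(x_t)-c(p(x_t),j)$, using the table at the start of round $t$. The variance of a sample mean without replacement is at most that with replacement. Therefore
\begin{equation}\label{eq:var}
\E(y_t-\mu_t)^2\le\frac1{n^2}+\frac1{n^3}\E\sum_{j=1}^{n^2}e_{tj}^2=\frac1{n^2}\Big(1+\E\sum_{j\in J_t}e_{tj}^2\Big).
\end{equation}
Consider the successive values written to one entry $(a,j)$ during a block. The first contributes $1$ to the sum of the $e_{tj}^2$, and each change of sign contributes $4$. Call a written value \emph{unexpected} if it differs from $\pi_p(a,h_j)$. Every change of sign involves an unexpected value, and each value is involved in at most two changes. So the entry contributes at most $1$ plus $8$ times its number of unexpected values.

At most $n^2(n+1)^{v^*}=B$ entries are used in a block. By Lemma~\ref{lem:hlw}, a round writes at most $v^*$ unexpected values in expectation. Summing (\ref{eq:var}),
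\[
\sum_{t=1}^T\E(y_t-\mu_t)^2\le\frac{T+B\lceil T/B\rceil+8v^*T}{n^2}\le\frac{11v^*T}{n^2}.
\]
Together with (\ref{eq:split}), this proves the theorem.
\end{proof}

\subsection{Boosting an arbitrary weak learner}

\begin{lemma}\label{lem:label}
Fix $z_1,\dots,z_m$ and $h\in\F$. With probability at least $1-T^{-3}$, some labeler outputs $h(z_i)$ for every $i$.
\end{lemma}
\begin{proof}
Build $I$ in order, adding $i$ whenever the sign $b$ computed for the current set differs from $h(z_i)$. Stop if $|I|$ reaches $d$. If it never does, labeler $I$ is as required.

At each step, Hoeffding's inequality shows that $h(z_i)\bar\A(\sigma,z_i)$ exceeds its empirical estimate by more than $\frac12$ with probability at most $e^{-r/8}\le T^{-4}$. Suppose this never happens. Then $h(z_i)\bar\A(\sigma,z_i)\le\frac12$ for each $i\in I$. Each update $(z_i,-h(z_i))$ with $i\in I$ thus contributes at least $\frac12$ to the left side of (\ref{eq:weak}). Since $R(d)<d/2$, there cannot be $d$ of them.
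\end{proof}

\begin{lemma}\label{lem:trees}
For every $g\in\mathcal T_N$ with at most $s$ internal nodes, Algorithm~\ref{alg:general} satisfies
\[
\E\sum_t\ell_t(y_t)\le\sum_t\ell_t(g(x_t))+O(LT\epsilon_T).
\]
\end{lemma}
\begin{proof}
Any two predictions differ in loss by at most $6L$. We may therefore assume that $\epsilon_T$ is below a small absolute constant, which gives $m\ge rd+2$ and $s\le T$. Steps 7 and 8 then take at most $m^d(rd+2)\le T/m$ rounds per block. In total they take at most $T(rd+2)/m=O(T\epsilon_T)$ rounds. It thus suffices to analyze the algorithm as if it used its tree in every round. Pad the sequence with zero losses so that all $m$ blocks have length $b=\lceil T/m\rceil$.

First condition on the rounds $\tau_i$, the randomness of the labelers, and the seeds of the copies $\A^I$. This fixes the state of every $\A^I$ in every block. Let $\lambda_t(G)$ be the expected loss of $G\in\G$ in round $t$, over the fresh coins. The loss passed to Hedge in step 7 is an unbiased estimate of the average of $\lambda_t(G)$ over the block, and is independent of Hedge's current weights. Listing the nodes of a tree in preorder shows that $\ln|\G|=O(s\ln T)$. By the regret bound of Hedge over $m$ steps, the conditional expected loss is at most
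\begin{equation}\label{eq:hedge}
\min_{G\in\G}\sum_t\lambda_t(G)+O\big(Lb\sqrt{ms\ln T}\big).
\end{equation}

It remains to bound the expected minimum. Except with probability $sT^{-3}$, every $h$ appearing in $g$ has a labeler $I(h)$ as in Lemma~\ref{lem:label}. Form $G\in\G$ by replacing each $h$ with $\A^{I(h)}$ and rounding the leaves. The failure event and the rounding cost $O(L)$ in total.

During block $i$, the copy $\A^{I(h)}$ has the update list $\sigma_i^h=((z_j,-h(z_j)))_{j<i}$. Its seed and coins are independent of the $\tau_j$ and the labelers. By Markov's inequality, its answer on $x_t$ has the wrong sign with probability at most $1-h(x_t)\bar\A(\sigma_i^h,x_t)$. This quantity is nonnegative, and $\tau_i$ is independent of $\sigma_i^h$. So the expected number of rounds with a wrong sign is at most
\[
b\,\E\sum_{i=1}^m\big(1-h(z_i)\bar\A(\sigma_i^h,z_i)\big)\le bR(m),
\]
by (\ref{eq:weak}). If no node has a wrong sign, $G$ and $g$ reach the same leaf. The expected minimum in (\ref{eq:hedge}) is therefore at most $\sum_t\ell_t(g(x_t))+6LsbR(m)+O(L)$.
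\end{proof}

For the converse we need a weak learner whose state reveals almost nothing about the current example. For finite $\X$, \emph{$K$-lazy Hedge} is the sampling learner that buffers its updates. Whenever $K$ have accumulated, it passes their sum to Hedge and empties the buffer. Its regret is $O(\sqrt{Kn\ln|\F|})$.

\begin{lemma}\label{lem:lazy}
Let $\X$ be finite, and let the pairs $(x_t,\ell_t)$ be i.i.d.\ from $P$. With $K$-lazy Hedge, every booster satisfies
\[
\E\sum_t\ell_t(y_t)\ge T\inf_{g\in\mathcal T_N}\E_P\,\ell(g(x))-\frac{6LNT}K.
\]
\end{lemma}
\begin{proof}
Condition on everything before round $t$ and on all coins used in round $t$. The pair $(x_t,\ell_t)$ still has law $P$. Until some buffer is emptied, the distributions of all copies are fixed. Given the earlier answers in the round, each call therefore returns either a fixed answer or $h(x_t)$ for a fixed $h\in\F$.

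Replace $y_t$ by $0$ if a buffer is emptied in round $t$ before the prediction. The modified prediction is computed by a tree in $\mathcal T_N$. Buffers are emptied at most $NT/K$ times, and each replacement changes the loss by at most $6L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound, apply the definition of $\Gamma_N$ to the empirical distribution of the sequence, and use Lemma~\ref{lem:trees}.

For the lower bound, choose $P$ within $\delta/2$ of the supremum defining $\Gamma_N$, and let $K\ge12LN/\delta$. Use $K$-lazy Hedge on the finitely many examples in the support of $P$, and any weak learner for $\F$ on all other examples. The two regrets add, so this is a weak learner for $\F$. Now apply Lemma~\ref{lem:lazy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $f\in\CH(\F)$ as $f=\E_{h\sim w}h$. If $g$ is a random tree with $\E g(x)=f(x)$, smoothness gives
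\[
\E\,\ell(g(x))\le\ell(f(x))+\tfrac\beta2\operatorname{Var}g(x).
\]
The average of $N$ draws from $w$ has variance at most $1/N$, so $\Gamma_N\le\beta/(2N)$. This also covers the other upper bounds when $N=1$.

For $N\ge2$, let $n=\lfloor N/2\rfloor$. Draw $p_1,\dots,p_n,h_1,\dots,h_n$ independently from $w$, and set
\begin{equation}\label{eq:tree}
g(x)=\E_{h\sim w}\,\pi_p(p(x),h)+\frac1n\sum_{j=1}^n\big(h_j(x)-\pi_p(p(x),h_j)\big).
\end{equation}
This lies in $[-3,3]$ and depends on $x$ only through $2n$ base functions, so $g\in\mathcal T_N$. Given $p$, its mean is $f(x)$. By Lemma~\ref{lem:hlw},
\begin{equation}\label{eq:treevar}
\operatorname{Var}g(x)\le\frac1n\cdot\frac{4v^*}{n+1}\le\frac{18v^*}{N^2}.
\end{equation}
Hence for every $P$, some realization of $g$ has excess loss at most $9\beta v^*/N^2$. At most $(N+1)^{v^*}$ of its leaves can be reached. Replacing unreachable subtrees with leaves gives a tree with at most $N(N+1)^{v^*}$ internal nodes, and Lemma~\ref{lem:trees} yields the regret bound.

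For the lower bound, let $\X$ consist of the subsets of $\mathbb N$ of size at most $k$. Let $h_j(x)=1$ if $j\in x$ and $h_j(x)=-1$ otherwise, and take $\F=\{\pm h_j:j\in\mathbb N\}$. Then $v^*=k$. The class $\{h_j\}$ has a finite mistake bound, since one positive example leaves at most $k$ candidates. It therefore has a no-regret learner \cite{BPS09}. Hedge over that learner and its mirror image is a weak learner for $\F$.

Let $k'=\min\{k,N\}$, $q=2\lceil8N/k'\rceil$ and $M=k'q\le18N$. Split $[M]$ into $k'$ groups of size $q$, and choose signs $\xi_j$ that sum to zero in each group. Let $x$ contain one uniform element of each group, independently. Its label is
\[
\ystar=f(x):=\frac1M\sum_{j\le M}\xi_jh_j(x)=\frac2M\sum_{j\in x}\xi_j,
\]
so $f\in\CH(\F)$ has zero loss.

Fix $g\in\mathcal T_N$ and follow its path on $x$. Call a group \emph{heavy} once at least $q/4$ of its elements have been tested. At most $4N/q\le k'/4$ groups become heavy. A test in a group that is not heavy discovers its element with probability at most $4/(3q)$. Such tests discover at most $k'/12$ elements in expectation. So, in expectation, at least $2k'/3$ groups end neither heavy nor discovered.

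Given the leaf, the groups are independent. In each of these remaining groups, the sign of the chosen element has mean at most $\frac13$ in absolute value, and hence variance at least $\frac89$. Therefore
\[
\E\,\tfrac12(g(x)-\ystar)^2\ge\frac12\cdot\frac4{M^2}\cdot\frac{2k'}3\cdot\frac89\ge\frac{k'}{M^2}\ge\frac{k'}{324N^2}.\qedhere
\]
\end{proof}

Since lazy Hedge is a sampling learner, this example and Lemma~\ref{lem:lazy} also show that the leading term in Theorem~\ref{thm:fast} is optimal up to a constant when $N\ge v^*$.

\subsection{Attaining the batch rate}

Fix a sequence with squared losses. View $\CH(\F)$ as a convex set $S\subseteq[-1,1]^T$ with the norm $\|u\|^2=\frac1T\sum_tu_t^2$, and note that $0\in S$. Let $H(\epsilon)$ be the logarithm of the least number of balls of radius $\epsilon$ that cover $S$.

\begin{lemma}\label{lem:sparse}
For every $f\in S$ and $\epsilon>0$, there is a convex combination $f'$ of $\min\{T+1,\,O(H(\epsilon)+\ln T)\}$ base functions whose total loss exceeds that of $f$ by $O(1+T\epsilon^2\ln^2T)$.
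\end{lemma}
\begin{proof}
Let $\Lambda(u)=\sum_t(f_t-\ystar_t)u_t$, so that $|\Lambda|\le2T$ on $S$. The excess loss of $f'$ equals $\Lambda(f'-f)+\frac T2\|f'-f\|^2$. By Carath\'eodory's theorem, $f$ is a convex combination of at most $T+1$ base functions. We shorten this combination repeatedly.

Let $u=\sum_{i\le k}w_ih_i$ be the current combination, and suppose $k>8(H(\epsilon)+\ln(4T^4))$. For $A\subseteq[k]$, put $u_A=\sum_{i\in A}w_ih_i\in S$. Classify the sets $A$ by three data: a covering ball containing $u_A$, the weight $\sum_{i\in A}w_i$ to precision $T^{-2}$, and $\Lambda(u_A)$ to precision $T^{-1}$. There are at most $4T^4e^{H(\epsilon)}<e^{k/8}$ classes. A Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sets. So some class contains sets $A,A'$ with $|A\triangle A'|>k/4$, and we may assume $|A'\setminus A|>k/8$.

The combination $u+u_A-u_{A'}$ has nonnegative weights, and fewer than $7k/8$ of them are nonzero. Its total weight is within $T^{-2}$ of $1$, so normalizing it changes each coordinate by at most $T^{-2}$. Altogether, this step moves $u$ by at most $2\epsilon+T^{-2}$ and changes $\Lambda(u)$ by at most $3/T$. The process stops after $O(\ln T)$ steps.
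\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Run the labelers with $m=T$ and $z_t=x_t$. Their outputs are available before the booster must predict. Predict with the exponentially weighted average of their convex combinations, under the following prior. Choose $k\in[T+1]$ uniformly, then $k$ labelers uniformly, and then uniformly a vector of $k$ nonnegative multiples of $T^{-3}$ summing to $1$.

Squared loss is $\frac14$-exp-concave on $[-1,1]$. The regret to each combination in the prior is thus at most $4$ times the logarithm of its inverse prior mass, which is $O(kd\ln T)$. By Lemma~\ref{lem:label}, all base functions in the combination $f'$ of Lemma~\ref{lem:sparse} are reproduced by labelers, except with probability $(T+1)T^{-3}$. This event and the rounding of the weights cost $O(1)$. So for every $\epsilon>0$, the regret on the sequence is
\begin{equation}\label{eq:entropy}
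O\big(T\epsilon^2\ln^2T+d\,(H(\epsilon)+\ln T)\ln T\big).
\end{equation}
The convex hull of a class of VC dimension $v$ satisfies $H(\epsilon)\le C'_v\,\epsilon^{-2v/(v+1)}$ in every $L_2$ norm of a probability measure \cite[Section 2.6]{VW96}. Taking $\epsilon^2=T^{-(v+1)/(2v+1)}$ gives the second claim.

For the first claim take $\epsilon^2=33\rho_T+1/T$. If $\epsilon\ge1$ then $H(\epsilon)=0$, so assume $\epsilon<1$. Let $Q$ be the largest number of points of $S$ that are pairwise more than $\epsilon$ apart and lie within $2\epsilon$ of one point of $S$. For $\eta\ge\epsilon$ and $u\in S$, the part of $S$ within $2\eta$ of $u$ is covered by $Q$ balls of radius $\eta$ centered in $S$. To see this, take a maximal subset with distances above $\eta$, and shrink it toward $u$ by the factor $\epsilon/\eta$. Iterating from the unit ball gives
\[
H(\epsilon)\le\lceil\log_2(1/\epsilon)\rceil\ln Q.
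\]

Now multiply the $Q$ points by $\frac12$, and use them as regression functions with $\mu$ uniform on $x_1,\dots,x_T$. They lie in $S$, take values in $[-\frac12,\frac12]$, and have pairwise distances in $(\epsilon/2,2\epsilon]$. Two $\pm1$ labels with means $a,b\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(a-b)^2$. The laws of two samples therefore have divergence at most $6T\epsilon^2$.

If $\ln Q\ge12T\epsilon^2+2$, Fano's inequality shows that every test among these functions errs with average probability at least $\frac12$. This would give $\rho_T\ge\frac12(\epsilon/4)^2>\rho_T$. Hence $\ln Q\le14T\epsilon^2$ and $H(\epsilon)=O(T\epsilon^2\ln T)$. Substituting in (\ref{eq:entropy}) completes the proof.
\end{proof}

We next show that the exponent in the number of calls must depend on the weak learner.

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
Let $\X=\mathbb N\times\{-1,1\}$, $h(t,b)=b$ and $\F=\{\pm h,\pm1\}$. Call $x$ \emph{marked} if $h(x)=1$, and let $k=\lceil(c+3)/\delta\rceil$. We construct a learner that competes with $h$ while concealing it.

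We use the following consequence of parameter-free online learning \cite{OP16,CO18}. For each $\eta\in(0,1]$ there is a deterministic algorithm for $1$-Lipschitz linear losses on $[-1,1]$ whose regret after any number $n$ of rounds is $O(\eta)$ against $-1$ and $O(\sqrt{n\ln(2n/\eta)})$ against $1$.

The learner runs a separate instance of this algorithm on each distinct example, with $\eta=i^{-2}$ for the $i$-th one. Let $n_x$ be the number of updates on $x$, and let $U_j=\{x:n_x\ge j\}$. If some $U_j$ ever contains at least $k+|U_j|^\alpha$ marked examples, the learner \emph{switches}, and answers $h(x)$ from then on.

After $n$ updates without a switch we have $|U_j|\le n/j$, and so
\[
\sum_{x\text{ marked}}\sqrt{n_x}\le\sum_{j=1}^nj^{-1/2}\big(k+(n/j)^\alpha\big)\le2k\sqrt n+n^\alpha(1+\ln n).
\]
Unmarked examples contribute $O(1)$ to the regret against $h$. The update causing a switch contributes at most $2$, and later updates contribute nothing. The regret against $h$ is thus $O(kn^\alpha\ln^{3/2}(2n))$. To obtain a weak learner for $\F$, output the Hedge-weighted average of this learner, its mirror image and the two constants. This adds $O(\sqrt n)$.

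Let $\theta=T^{\alpha-1-\delta}$. Draw independent uniform labels $\ystar_t\in\{-1,1\}$, and let $x_t=(t,b_t)$. If $\ystar_t=1$, mark $x_t$ independently with probability $\theta$; otherwise leave it unmarked. The comparator $(1+h)/2$ has expected total loss $T/2-\theta T/4$.

Consider the run in which switching is disabled. The answers then do not depend on the marks, so $y_t$ is independent of $\ystar_t$ and the expected loss is at least $T/2$. Given the labels and the booster's coins, every set $U_j$ arising in this run is fixed. A fixed set of $l\le T$ examples contains at least $u=\lceil k+l^\alpha\rceil$ marked ones with probability at most
\[
(el\theta/u)^u\le(eT^{-\delta})^k
\]
for large $T$. Each of the at most $NT$ updates changes one set $U_j$. So the real run differs from this one with probability at most $e^kT^{-2}$. Each loss lies in $[0,8]$, so the regret is at least $T^{\alpha-\delta}/4-8e^k/T$.
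\end{proof}

\section{Variants and limits of the boosting algorithms}

\subsection{Competing with the span}

Suppose the losses are $L$-Lipschitz and $\beta$-smooth on $[-3W,3W]$, and allow predictions in that range. Run Algorithm~\ref{alg:general}, with $s$ as in Theorem~\ref{thm:rate}, on the losses $y\mapsto\ell_t(Wy)$. Multiply its predictions by $W$.

If $f$ is a linear combination of base functions whose coefficients have $1$-norm $\lambda\in(0,W]$, then $f/\lambda\in\CH(\F)$. Scale the leaves of its tree (\ref{eq:tree}) by $\lambda/W$ and apply Lemma~\ref{lem:trees}. The regret against $f$ is at most
\[
\frac{9\beta\lambda^2v^*}{N^2}T+O(LWT\epsilon_T).
\]
The algorithm does not need to know $\lambda$.

\subsection{Non-smooth losses and classification}

For losses that are only Lipschitz, (\ref{eq:treevar}) gives $\Gamma_N\le5L\sqrt{v^*}/N$, and Theorem~\ref{thm:exact} applies unchanged.

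For classification, suppose that some $f\in\CH(\F)$ has $\ystar_tf(x_t)\ge\gamma$ for all $t$. The loss $\max\{0,1-\ystar y/\gamma\}^2$ is $2/\gamma^2$-smooth, vanishes on $f$, and is at least $1$ on a mistake. By Theorem~\ref{thm:rate}, the expected error rate is at most $18v^*/(\gamma N)^2+o(1)$. So $O(\sqrt{v^*}/\gamma)$ calls per round suffice for any fixed error rate. The $\Omega(1/\gamma^2)$ bound of \cite{BKL15} does not apply here, because its weak learner guarantees only an edge and need not compete with a class.

\subsection{The need for a long horizon}

The term $T/N^2$ dominates our bounds only when $T\ge N^{\Omega(v^*)}$. The following proposition shows that a condition of this form is necessary. For example, when $T=N^{k/8}$ it gives regret $\Omega(T/N^{3/2})$.

\begin{proposition}
Let $k\ge4$, and let $T\ge2N$ be large. For every booster there is a finite class with $v^*<k$ and a sampling learner with $R(T)=\tilde O(NT^{1/2+2/k})$ for which the squared-loss regret is at least $T^{1-4/k}/(20N)$.
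\end{proposition}
\begin{proof}
Let $\theta=T^{-4/k}/4$. Draw each $x_t\in\{-1,1\}^{2N}$ with independent coordinates that equal $1$ with probability $\theta$. The base functions are the signed coordinates, and the label is the average coordinate, so the best comparator has zero loss. A tree of depth $N$ leaves at least $N$ coordinates unread, and so has expected loss at least $3\theta/(8N)$. Lemma~\ref{lem:lazy} with $K=\lceil192N^2/\theta\rceil$ gives expected regret at least $\theta T/(4N)$.

If $k$ coordinates take all sign patterns on the sequence, then at least $2^{k-1}$ examples have $k/2$ or more ones among them. One example does so with probability at most $2^k\theta^{k/2}=T^{-2}$. By a union bound, some $k$ coordinates take all patterns with probability at most $T^{k-2^{k-1}}\le T^{-4}$. This event contributes at most $8T^{-3}$ to the expected regret. Choose a sequence outside it with regret at least $\theta T/(5N)$, and restrict the domain to its examples.
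\end{proof}

\section{Conclusions and Future Work}

For two-valued base classes, we determined the optimal limiting regret of online boosting with $N$ calls per round. We also determined the optimal squared-loss regret with unrestricted calls, up to a factor $O(d\ln^2T)$. In both cases the answer is a batch quantity.

Algorithm~\ref{alg:general} and the booster of Theorem~\ref{thm:regret} enumerate very large sets of predictors, and it is open whether they can be made as efficient as Algorithm~\ref{alg:fast}. Our guarantees assume that the sequence is fixed in advance, and we leave adaptive adversaries open. The full tradeoff between calls and regret, for $N$ growing polynomially with $T$, also remains to be found.

\end{document}
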